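\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Knowledge growth with an exponential learning kernel: a speed limit, and resolution into convergence clubs at constant learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Boltzmann mean-field game of Lucas and Moll when the chance of learning from another agent decays exponentially in the knowledge gap. The initial density is positive and $C^1$, with a regular Pareto tail. We first show that for every bounded learning rate, and hence in every equilibrium, all quantiles of the knowledge distribution grow at most like $t/\log t$. Balanced growth is therefore impossible.

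For a constant learning rate we then determine the long-time behaviour of every such solution. Up to an error that vanishes in $L^1$, the population splits into infinitely many clubs, which move apart from each other. Each club has a logistic profile of width of order $1/\log t$. Its knowledge level grows like $t/\log t$, with a coefficient proportional to its share of the population. This is a soliton resolution theorem without any smallness condition. The proof rests on a reformulation of the Boltzmann equation as a dispersive equation and on a monotonicity formula for it.
\end{abstract}

\section{Introduction}

This paper concerns the long-time behaviour of the Boltzmann mean-field game (BMFG) of Lucas and Moll \cite{ML} in the presence of limits to learning. Each agent has a knowledge level $z\ge0$ and improves it by copying agents who know more. If anybody can learn from anybody, a Pareto tail in the initial distribution supports balanced growth paths (BGPs). Along these the distribution keeps its shape and knowledge grows exponentially, see \cite{ML,BLW,BLW2}. The model with added diffusion is analysed in \cite{PRV,PR,BNRR}.

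Burger, Kanzler and Wolfram \cite{BKW} studied the case in which learning becomes harder as the knowledge gap widens. For an exponentially decaying learning kernel they found that their bounds on the growth rate degenerate, and they left the existence of BGPs open. They also derived, formally, a local model of Burgers type. Two basic questions remain: how fast does such an economy grow, and what does its distribution of knowledge look like? We answer both for a constant learning rate. The population divides into groups whose members converge to each other while the groups diverge. In the growth literature these are called convergence clubs, see \cite{Q}. Other models of limited imitation are considered in \cite{KLZ,GHH}.

Equations of the form $\pa_tf=f\int K(z,y)f(y)\md y$ with antisymmetric $K$ also describe induced Compton scattering, where narrow spectral lines and solitary waves were found by formal and numerical methods \cite{ZLS,MPH}. The closest rigorous result we know is due to Cort\'es and Escobedo \cite{CE}. For a truncated kernel they prove convergence to an at most countable sum of Dirac masses, which are at rest and outside each other's range of interaction. In our case all agents interact and all mass escapes to infinity. The discrete model in which agents copy only the next level is the integrable Volterra lattice, whose asymptotics on finitely many sites go back to Moser \cite{Mo}. Integrability is also the basis of the soliton resolution results for the Korteweg--de Vries and Benjamin--Ono equations \cite{ES,GGM}. It plays no role here.

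\subsection{The Boltzmann mean-field game}

The density $f(z,t)$ of agents satisfies $f(\cdot,0)=f_I$ and
\begin{equation}\label{BoE}
\pa_tf(z,t)=f(z,t)\int_0^z\alpha(y,t)k(z,y)f(y,t)\md y-\alpha(z,t)f(z,t)\int_z^\infty k(y,z)f(y,t)\md y .
\end{equation}
Throughout, $k$ is the exponential kernel of \cite{BKW},
\[
k(z,y)=\mu e^{-\kappa|z-y|},\qquad \mu,\kappa>0 .
\]
In the game the learning rate is $\alpha(z,t)=\hat\alpha(S(z,t))$. Here $\hat\alpha:[0,1]\to[0,\bar\alpha]$ is given, and the fraction of time $S$ spent on learning is the maximiser in the Hamilton--Jacobi--Bellman equation
\[
rV-\pa_tV=\max_{s\in[0,1]}\Big[U((1-s)z)+\hat\alpha(s)\int_z^\infty\big(V(y,t)-V(z,t)\big)k(y,z)f(y,t)\md y\Big],
\]
with discount rate $r$ and an increasing utility $U$. If $\hat\alpha\equiv\bar\alpha$, then $S=0$ and the equilibrium density solves \eqref{BoE} with $\alpha\equiv\bar\alpha$. We call this the case of a \emph{constant learning rate}.

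\subsection{Our contribution}

Let $f_I$ be a positive $C^1$ density with a regular Pareto tail of index $1/\theta$, as specified in Assumption \ref{a:fI}, and put $p=1+1/\theta$. For $k\equiv1$, a constant learning rate and an exact Pareto tail, it is known that the rescaled solution converges to a single BGP. This path is logistic in $\log z$ and grows at rate $\theta\bar\alpha$, see \cite[Section 4.2]{BLW}. For the exponential kernel we show the following.
\begin{itemize}
\item \emph{Speed limit.} For every learning rate $0\le\alpha(z,t)\le\bar\alpha$, each quantile of $f(\cdot,t)$ is at most $(\theta+o(1))\frac{\bar\alpha\mu}{\kappa}\frac{t}{\log t}$. This covers every equilibrium, for any utility. See Theorem \ref{t:limit}.
\item \emph{Resolution into clubs.} For $\alpha\equiv\bar\alpha$ there are infinitely many masses $m_1\ge m_2\ge\dots>0$ with $\sum_jm_j=1$, and curves $z_j(t)$ with $z_j-z_{j+1}\to\infty$, such that
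\[
f(z,t)=\sum_{j=1}^\infty\frac{m_j\,\kappa p\log t}{4\cosh^2\big(\frac12(z-z_j(t))\,\kappa p\log t\big)}+o_{L^1}(1),
\qquad z_j(t)\sim m_j\,\frac{\bar\alpha\mu}{\kappa p}\,\frac t{\log t}.
\]
This is the main result, Theorem \ref{t:main}.
\item \emph{Growth of production.} If $\alpha\equiv\bar\alpha$ and $\theta<1$, then $\int zf\md z\sim\frac{\bar\alpha\mu}{\kappa p}\big(\sum_jm_j^2\big)\frac t{\log t}$. A more fragmented society thus grows more slowly. See Corollary \ref{c:gdp}.
\item \emph{The local model.} For a constant learning rate and data concentrating at the scale of the kernel, the formal Burgers limit fails. See Corollary \ref{c:burgers}.
\end{itemize}

In suitable units and for constant $\alpha$, the function $w=\log(f/f_I)$ solves
\[
\pa_tw-\pa_z^2\pa_tw+2\pa_z(f_Ie^w)=0,
\]
an equation of Benjamin--Bona--Mahony type \cite{BBM}. It has a quadratic energy, which is conserved up to a source term caused by the slope of $f_I$. To leading order every club carries the same energy, whatever its mass, so the energy counts clubs. The main difficulty is to exclude that part of the population disperses into ever smaller and slower groups. For this we consider the mass to the right of a point minus a multiple of the energy to the right of it, and we maximise over the point. Up to the source term, this maximum increases in time.

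Almost monotonicity of conserved quantities to the right of a moving point is a standard tool near solitary waves \cite{MMT,ED}. Maximising over the point lets us use it far from any such wave. The comparison of the speeds of two conserved densities in Lemma \ref{l:speed} is in the spirit of \cite{T}. Lemma \ref{l:sep} uses the identity behind the stability of peakons \cite{CS,EM}.

Section \ref{s:analysis} contains the speed limit and the basic identities. Section \ref{s:mono} develops the monotonicity formula, and Section \ref{s:clubs} proves the main theorem. Section \ref{s:cons} treats production and the local model.

\subsection{Notation and assumptions}

\begin{assumption}[Assumptions on the initial datum]\label{a:fI}
The function $f_I\in C^1([0,\infty))$ is a strictly positive probability density, and for some $p=1+1/\theta>1$,
\[
-\frac{zf_I'(z)}{f_I(z)}=p+O\Big(\frac1{\log z}\Big)\qquad\text{as }z\to\infty .
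\]
\end{assumption}

This is assumed everywhere below. An example is $f_I=(p-1)(1+z)^{-p}$. The function $I=-\log f_I$ satisfies $I=p\log z+O(\log\log z)$ and $|I'|\le C/(1+z)$, and $I'>0$ for large $z$.

For bounded $\alpha\ge0$, equation \eqref{BoE} has a unique global solution in $C([0,\infty);L^1_+(\R_+))$, and its mass is one \cite[Section 2.1]{BKW}. By passing to the variables $\kappa z$ and $\bar\alpha\mu t$ we may and do assume $\kappa=\mu=\bar\alpha=1$. We set
\[
G=\int_z^\infty f\md y,\qquad L=\int_0^ze^{y-z}f\md y,\qquad R=\int_z^\infty e^{z-y}f\md y,\qquad u=L+R,\qquad J=LR,
\]
and we denote by $N$, $A$, $B$ the time integrals of $f$, $L$, $R$ over $[0,t]$. With subscripts for derivatives, we have $0<u\le1$ and
\begin{equation}\label{e:basic}
L_z=f-L,\quad R_z=R-f,\quad A_z=N-A,\quad B_z=B-N,\quad \int_0^\infty A\md z=t .
\end{equation}
Positive constants $c,C$ depend only on $f_I$. In Section \ref{s:clubs} they may also depend on parameters that have been fixed.

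\section{Analysis of the Boltzmann equation}\label{s:analysis}

\subsection{A speed limit for general learning rates}

\begin{theorem}\label{t:limit}
For every $\ve>0$ there is $t_\ve$ such that, for every measurable $\alpha$ with values in $[0,1]$ and every $t\ge t_\ve$,
\[
A(z,s)\le2\quad\text{and}\quad f(z,s)\le e^2f_I(z)\qquad\text{for all }s\le t,\ \ z\ge(\theta+\ve)\frac t{\log t}.
\]
\end{theorem}

\begin{proof}
Equation \eqref{BoE} gives $f\le f_Ie^A$. Since $A$ increases in time, $N\le tf_Ie^A$. Choose $0<\nu<p-1$ with $1/\nu<\theta+\ve$, and let $z_0=t/\log^2t$. For large $t$, at points $z\ge z_0$ where $A\le\nu\log t+1$ we have $N\le t^{1+\nu-p+o(1)}\le1$, and hence $A_z\le1-A$.

As $\int A\md z=t$, there is $z_1\in[z_0,z_0+t/(\nu\log t)]$ with $A(z_1,t)\le\nu\log t$. The differential inequality then holds on all of $[z_1,\infty)$ and gives $A\le1+e^{z_1-z}\nu\log t$. So $A\le2$ for $z\ge z_1+\log t$.
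\end{proof}

In particular $e^{\gamma t}f(xe^{\gamma t},t)$ converges to the Dirac mass at $x=0$ for every $\gamma>0$. No solution with such data follows or approaches a BGP, and the growth parameter discussed in \cite[Section 3]{BKW} cannot be positive for this kernel.

\subsection{Investigation of the case of a constant learning rate}

From now on $\alpha\equiv1$, so that $f_t=f(L-R)$. Then $f=f_Ie^{A-B}$ is positive and $C^1$. On bounded time intervals $f,L,R,N,A,B$ are $O(f_I(z))$, which justifies the integrations by parts below.

\paragraph{Balance laws:} We define
\[
w=\log\frac f{f_I}=A-B,\qquad q=\frac{w-w_z}2=-A_z,\qquad P=\int_z^\infty q^2\md y,\qquad \Sigma=\int_z^\infty fI'\md y,
\]
and call $P$ the energy to the right of $z$. We also write
\[
J_+=\int_0^ze^{y-z}J\md y,\qquad J_-=\int_z^\infty e^{z-y}J\md y,\qquad
\bar J=\int_0^\infty J\md y=\frac12\iint|x-y|e^{-|x-y|}f(x)f(y)\md x\md y .
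\]

\begin{lemma}
We have
\begin{gather}
G_t=J,\qquad L_t=J_+-J,\qquad R_t=J-J_-,\label{e:flux}\\
w=2\int_z^\infty e^{z-y}q\md y,\qquad 4P=w^2+\int_z^\infty(w^2+w_y^2)\md y,\label{e:wq}\\
P_t=wL-f+\Sigma,\label{e:Pt}\\
\int_z^\infty\frac fu\,w^2\md y\le2P.\label{e:hardy}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{e:basic}, $f_t=-J_z$, and $J$ vanishes at $z=0$. This gives \eqref{e:flux}. The identities \eqref{e:wq} follow from the definition of $q$. Since $q_t=L-f=-L_z$ and $fw_z=f_z+fI'$, we get $(q^2)_t=-(wL)_z+f_z+fI'$, which is \eqref{e:Pt}. Finally $h=L/u$ satisfies $h_z=f/u-2h(1-h)$. Hence $(hw^2)_z=fw^2/u+2(q-hw)^2-2q^2$, and integration yields \eqref{e:hardy}.
\end{proof}

\paragraph{A priori estimates:}

\begin{lemma}\label{l:apriori}
For large $t$ and all $z\ge1$,
\[
P(0,t)\le C\sqrt t,\qquad 1-G(z,t)\le C\Big(\frac z{\sqrt t}\Big)^{3/2},\qquad \int_0^t\bar J\md s\le\frac{Ct}{\log t}.
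\]
\end{lemma}

\begin{proof}
Let $P_0=P(0,t)$. Since $A(0,t)=0$, we have $A\le\sqrt{zP_0}$. We integrate \eqref{e:Pt} in time at $z=0$ and use $N=A+A_z$:
\[
P_0\le C\int_0^\infty\frac N{1+z}\md z\le2C\int_0^\infty\frac A{1+z}\md z\le C'\big(t^{1/4}P_0^{1/2}+t^{1/2}\big).
\]
In the last step we split the integral at $z=\sqrt t$. The first bound follows. Since $G$ increases in time, $t(1-G)\le\int_0^zN=A+\int_0^zA\le2z^{3/2}P_0^{1/2}$, which is the second bound.

For the third, $\int_0^tJ\md s\le1$ for every $z$ by \eqref{e:flux}. For $z\ge(\theta+1)t/\log t$, Theorem \ref{t:limit} gives the integrable bound $\int_0^tLR\md s\le2e^2R(z,0)$.
\end{proof}

\section{A monotonicity formula}\label{s:mono}

Let $\eta(z)=z^{-(p+1)/2}$. This function is integrable at infinity and much larger than $f_I$ there. For $\Lambda>0$, $Y\ge1$ and $x\in[1,\infty]$ we define
\[
\cF_\Lambda(x,t)=\int_x^\infty\big(f-\eta-\Lambda q^2\big)\md z,\qquad \cE(\Lambda,Y,t)=\max_{x\in[Y,\infty]}\cF_\Lambda(x,t)\in[0,1].
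\]
We call a finite $x$ a \emph{rear point} if $\cF_\Lambda(x,t)\ge\cF_\Lambda(y,t)$ for all $y\ge x$.

\subsection{Rear points and their speed}

In the next two lemmas $Y$ is larger than a constant depending on $f_I$, and
\begin{equation}\label{e:par}
\tau=\log Y,\qquad\delta=\tau^{-1/8},\qquad\Lambda_*\ge\frac1{Y\tau},\qquad b=p\tau-\log_+(1/\Lambda_*)-\sqrt\tau .
\end{equation}
Thus $\frac{p-1}2\tau\le b\le p\tau$. We put $c_0=(p-1)/3$.

\begin{lemma}\label{l:rear}
Let $\Lambda\ge\Lambda_*$. At every rear point $x\ge Y$,
\begin{gather}
w\ge c_0\log x,\qquad\Lambda P\le1,\qquad \tfrac14\Lambda w^2\le R\le1,\label{e:rear1}\\
\frac Rw+\delta\frac{J_-}R\ge(1-C\delta)\frac{\Lambda b}2.\label{e:rear2}
\end{gather}
\end{lemma}

\begin{proof}
From $\pa_x\cF_\Lambda\le0$ we get $f(x)\ge\eta(x)$, and so $w(x)\ge c_0\log x$. Moreover $\int_x^yf\ge\Lambda\int_x^yq^2$ for all $y\ge x$. Therefore
\begin{equation}\label{e:omega}
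\int_x^\infty\omega f\md y\ge\Lambda\int_x^\infty\omega q^2\md y\qquad\text{for every non-increasing }\omega\ge0 .
\end{equation}
The choices $\omega=1$ and $\omega=e^{x-y}$, together with the Cauchy--Schwarz inequality in \eqref{e:wq}, give the rest of \eqref{e:rear1}.

Put $\lambda=\Lambda b^2/2$. To prove \eqref{e:rear2} we may assume $R/w\le\lambda/b$ at $x$. Then \eqref{e:rear1} gives $w(x)\le2b$ and $c\lambda\le R(x)\le2\lambda$. In particular there is $y_0>x$ with $\int_x^{y_0}f=\delta^2\lambda$. Since $\int_x^{y_0}q^2\le\delta^2b^2/2$, formula \eqref{e:wq} shows that
\begin{equation}\label{e:osc}
\big|e^{x-y}w(y)-e^{x-y'}w(y')\big|\le\delta b\qquad\text{for }y,y'\in[x,y_0].
\end{equation}
Hence $w(y)\ge\frac12c_0e^{y-x}\log x$ on $[x,y_0]$. As $f=e^{w-I}$ has mass one and $I\le2p\log x$ on $[x,2x]$, it follows that $y_0-x\le C$. So at some point of $[x,y_0]$ we have $f\ge c\delta^2\lambda\ge\Lambda$, and there $w\ge b$. With $w_0=w(y_0)$, \eqref{e:osc} now yields
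\begin{equation}\label{e:w0}
w_0\ge(1-C\delta)b,\qquad w(x)\le(1+C\delta)e^{x-y_0}w_0 .
\end{equation}
Let $y_1=y_0+\delta$. We distinguish two cases.

If $R(y_1)\ge\delta^2\lambda$, then $L$ and $R$ are both at least $c\delta^2\lambda$ on $[y_0,y_1]$. Thus $J_-(x)\ge c\delta^5\lambda^2$, and $\delta J_-/R\ge c\delta^6\lambda\ge\lambda/b$ at $x$.

If $R(y_1)<\delta^2\lambda$, we take $\omega=\min(1,\delta^{-1}e^{y_1-y})$. Then $\int_x^\infty\omega f\le\int_x^{y_1}f+\delta\lambda$ and $\int_{y_0}^\infty e^{2(y_0-y)}\omega^{-1}\md y\le\frac12+\delta$. The Cauchy--Schwarz inequality in \eqref{e:wq} and \eqref{e:omega} give
\[
\Lambda w_0^2\le(2+4\delta)\Big(\int_x^{y_1}f\md y+\delta\lambda\Big).
\]
By \eqref{e:w0} it follows that $\int_x^{y_1}f\ge(1-C\delta)\Lambda bw_0/2$, and then $R(x)\ge e^{x-y_1}\int_x^{y_1}f\ge(1-C\delta)\Lambda b\,w(x)/2$.
\end{proof}

At a rear point $\Lambda w\le4R/w\le R/2$. So the mass flux $J=LR$ dominates the weighted energy flux $\Lambda wL$. If $\Lambda$ depends on time, \eqref{e:flux} and \eqref{e:Pt} give the monotonicity formula
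\begin{equation}\label{e:mono}
\pa_t\big[\cF_{\Lambda(t)}\big]\ge\tfrac12J-\dot\Lambda P-\Lambda\Sigma\qquad\text{at every rear point }x\ge Y.
\end{equation}
We now follow rear points in time.

\begin{lemma}\label{l:path}
Let $\Lambda\in C^1([t_1,t_2])$ be non-increasing with $\Lambda\ge\Lambda_*$, and let $x'\in[Y,\infty]$. There is a non-decreasing path $x:[t_1,t_2]\to[x',\infty]$ such that, for all $t\in[t_1,t_2]$,
\begin{align}
x(t)&\ge x'+(1-C\delta)\frac b2\int_{t_1}^t\Lambda\md s-\delta Y,\label{e:path1}\\
\cF_{\Lambda(t)}(x(t),t)&\ge\cF_{\Lambda(t_1)}(x',t_1)-\int_{t_1}^t\big(\dot\Lambda P+\Lambda\Sigma\big)(x(s),s)\md s.\label{e:path2}
\end{align}
\end{lemma}

\begin{proof}
Take a partition $t_1=s_0<s_1<\dots$ of $[t_1,t_2]$. Let $x_{-1}=x'$, let $x_i$ maximise $\cF_{\Lambda(s_i)}(\cdot,s_i)$ on $[x_{i-1},\infty]$, and put $x(t)=x_i$ on $[s_i,s_{i+1})$. Every finite $x_i$ is a rear point at time $s_i$. These points lie in a fixed compact set, since $\eta\le f\le e^{t_2}f_I$ there. By uniform continuity, \eqref{e:rear1}, \eqref{e:rear2} and \eqref{e:mono} hold along the finite part of the path, up to errors that vanish with the mesh size. We omit these errors. They disappear in a pointwise limit of the paths, which exists by Helly's theorem.

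Jumps do not decrease $\cF$, so \eqref{e:mono} gives \eqref{e:path2}. For \eqref{e:path1} we may assume $x(t)<\infty$. The integrals below are taken along the path up to time $t$. Put $\lambda_*=\Lambda_*\tau^2\ge\tau/Y$ and
\[
\Gamma=1+\int\Lambda\Sigma\md s\le1+\frac CY\int\Lambda\md s .
\]
Since $0\le\cF\le1$ at rear points, \eqref{e:mono} gives $\int J\md s\le2\Gamma$. As $R\ge c\lambda_*$, we obtain $\int L\md s\le C\Gamma/\lambda_*$. By \eqref{e:Pt} and $\Lambda wL\le J/2$, the energy passed over in the jumps satisfies
\[
\Pi:=\sum_{i\ge1}\int_{x_{i-1}}^{x_i}q^2(y,s_i)\md y\le P(x_0,t_1)+\int(wL+\Sigma)\md s\le\frac{C\Gamma}{\Lambda_*}.
\]

Now consider $\Psi=\log\max(w,c_0\tau/2)+\delta\log R$. Along the path, \eqref{e:flux} and \eqref{e:rear2} give
\[
-\Psi_t=\frac{R-L}w+\delta\Big(\frac{J_-}R-L\Big)\ge(1-C\delta)\frac{\Lambda b}2-L .
\]
Since $w_z=w-2q$ and $R_z\le R$, we have $\Psi_z\le1+\delta+C|q|/\tau\le1+2\delta+Cq^2/(\delta\tau^2)$ for almost every $z$. By \eqref{e:rear1} the values of $\Psi$ at any two rear points differ by at most $2\log(C/\lambda_*)\le C'/\lambda_*$. Adding up the changes of $\Psi$ along the path, we find
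\[
(1+2\delta)(x(t)-x_0)\ge(1-C\delta)\frac b2\int\Lambda\md s-\int L\md s-\frac{C\Pi}{\delta\tau^2}-\frac C{\lambda_*}.
\]
The last three terms amount to at most $C\Gamma/(\delta\lambda_*)\le\delta Y+\delta b\int\Lambda\md s$. This proves \eqref{e:path1}.
\end{proof}

\subsection{Control of the source term}

The term $\Lambda\Sigma$ in \eqref{e:path2} is not integrable in time, so it has to be offset by a decrease of $\Lambda$. We show that $\Lambda\sim\mathrm{const}/\log^2t$ suffices. The source is small when the mass is far to the right, and Lemma \ref{l:path} with larger values of $\Lambda$ locates this mass.

\begin{prop}\label{p:barrier}
Let $t_0\ge0$, let $Y_0$ be larger than a constant depending on $f_I$, and put $\tau_0=\log Y_0$. Let $(Y_0\sqrt{\tau_0})^{-1}\le\Lambda_0\le1$. Then there are $\lambda_\infty>0$ and functions $\Lambda(t)\sim2\lambda_\infty/(p\log t)^2$ and $Y_1(t)\sim\lambda_\infty t/(p\log t)$ such that
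\begin{gather}
\Big|\log\frac{2\lambda_\infty}{\Lambda_0(p\tau_0)^2}\Big|\le C\Big(\tau_0^{-1/8}+\frac{\log(1/\Lambda_0)}{\tau_0}\Big),\label{e:laminf}\\
\cE(\Lambda(t),Y_1(t),t)\ge\cE(\Lambda_0,Y_0,t_0)-C\tau_0^{-1/8}\qquad\text{for all }t\ge t_0.\label{e:barrier}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: the parameters.} Write $\tau=\log Y$, $\rho=\sqrt\tau$, $\delta=\tau^{-1/8}$ and $a=C_1(\delta+\tau^{-1}\log(1/\Lambda_0))$, where $C_1$ is fixed below. Let $(Y,\Lambda)$ solve
\[
\dot Y=\frac{p\tau\Lambda}{2(1+a)},\qquad\dot\Lambda=-\frac{p\Lambda^2}Y,\qquad(Y,\Lambda)(t_0)=(Y_0,\Lambda_0),
\]
and put $Y_1=(1-3\delta)Y$. Then $\mathrm d\log(\Lambda\tau^2)/\mathrm d\tau=-2a/\tau$, which is integrable. So $Y\to\infty$, and $\Lambda(p\tau)^2/2$ decreases to a limit $\lambda_\infty$ satisfying \eqref{e:laminf}. The asymptotics of $\Lambda$ and $Y_1$ follow.

A \emph{window} is a time interval $[t',t]$ on which $\rho$ increases by one. For $\sigma\in(0,1]$ we apply Lemma \ref{l:path} on a window, with $Y(t')/2$, $\Lambda/\sigma$ and $\Lambda(t)$ in place of $Y$, $\Lambda$ and $\Lambda_*$. Condition \eqref{e:par} holds because $\Lambda(t)Y(t')\tau(t')\ge c\sqrt{\tau_0}$. Throughout the window,
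\[
(1-C\delta)b\ge p\tau\Big(1-C'\delta-\frac{\log(1/\Lambda_0)}{p\tau}\Big)\ge\frac{p\tau}{1+a},
\]
provided that first $C_1$ and then $Y_0$ are chosen large. Here we used $\log(1/\Lambda_0)\le\tau+\log\tau$ and $p>1$. So from every $x'\ge Y(t')/2$ there starts a path with
\begin{equation}\label{e:win1}
x(s)\ge x'+\sigma^{-1}\big(Y(s)-Y(t')\big)-\delta(s)Y(t')\ge Y(s)/3 ,
\end{equation}
along which $\sigma\cF_{\Lambda/\sigma}$ increases by at least
\begin{equation}\label{e:win2}
\int\Big(\Lambda P-\frac Yp\Sigma\Big)\frac{p\Lambda}Y\md s=\int\Big(\Lambda P-\frac Yp\Sigma\Big)\frac{4(1+a)}\rho\md\rho .
\end{equation}
Since $Y\Sigma\le C$ on the path, this is at least $-C/\rho$. Also $Y(t')\le e^{-\rho}Y(t)$, so the path ends to the right of $(1-\delta)Y(t)/\sigma$.

\emph{Step 2: a bound on the source.} For $\sigma\le1$ let
\[
H(\sigma,t)=\max_{x\in[Y(t)/2,\infty]}(\sigma G-\Lambda P)(x,t)\in[0,1],\qquad\bar H(t)=\int_0^1H(\sigma,t)\md\sigma .
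\]
The function $H$ is $1$-Lipschitz in $\sigma$ and vanishes for $\sigma\le0$. Let $[t',t]$ be a window. The integral of $\eta$ over $[Y(t')/2,\infty)$ is at most $1/\rho$. Hence, for $\sigma\in(0,1]$, Step 1 provides a point $x\ge Y_1(t)/\sigma$ at which $\sigma G-\Lambda P\ge H(\sigma,t')-C/\rho$ at time $t$. In particular
\[
D(\sigma,t):=H(\sigma,t)-H(\sigma,t')+C/\rho\ge0 .
\]
At the same point $(\sigma-\delta)G-\Lambda P\le H(\sigma-\delta,t)$. Subtracting the two inequalities gives
\[
\delta\,G(Y_1/\sigma,t)\ge H(\sigma,t)-H(\sigma-\delta,t)-D(\sigma,t).
\]
Now let $x\ge Y_1$ be arbitrary, $\sigma_x=Y_1/x$ and $\bar D=\int_0^1D\md\sigma$. An integration by parts and the last inequality give, at time $t$,
\[
\int_x^\infty\frac{Y_1}yf\md y=\sigma_xG(x)-\int_0^{\sigma_x}G(Y_1/\sigma)\md\sigma\le\sigma_xG(x)-H(\sigma_x)+\delta+\frac{\bar D}\delta\le\Lambda P(x)+\delta+\frac{\bar D}\delta .
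\]
By Assumption \ref{a:fI} we conclude that
\begin{equation}\label{e:source}
\Lambda P-\frac Yp\Sigma\ge-C\delta-\frac{\bar D}\delta\qquad\text{on }[Y_1,\infty].
\end{equation}

\emph{Step 3: summation.} Start from a maximiser for $\cE(\Lambda_0,Y_0,t_0)$ and join the paths with $\sigma=1$ over consecutive windows. At the start of each window $x\ge(1-\delta)Y$, so \eqref{e:win1} gives $x\ge Y_1$ at all times. The loss in the first window is at most $C/\rho_0$, where $\rho_0=\sqrt{\tau_0}$. We use $\rho$ as the time variable and recall that $\delta=\rho^{-1/4}$. By \eqref{e:win2} and \eqref{e:source}, the later loss up to $\rho=\rho_1$ is at most
\[
C\int_{\rho_0+1}^{\rho_1}\Big(\rho^{-5/4}+\rho^{-3/4}\big(\bar H(\rho)-\bar H(\rho-1)+C/\rho\big)\Big)\md\rho .
\]
Since $0\le\bar H\le1$ and $\rho^{-3/4}$ decreases, a shift of variables bounds the contribution of $\bar H$ by $C\rho_0^{-3/4}$. The total loss is thus at most $C\rho_0^{-1/4}$, which is \eqref{e:barrier}.
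\end{proof}

\section{Convergence clubs}\label{s:clubs}

In this section $t$ is large, and
\[
\ell=p\log t,\qquad n(z,t)=2P(z,t)/\ell^2 .
\]
For a rank $\xi\in(0,1)$ we define the quantile $X(\xi,t)$ by $G(X,t)=\xi$, and we put $\chi=\ell X/t$. By \eqref{e:flux}, $\pa_tX=v:=J/f>0$. Functions of $z$ are regarded as functions of $\xi$ through $z=X(\xi,t)$.

\subsection{The distribution of velocities}

\begin{lemma}\label{l:E}
There is a bounded non-increasing function $m:(0,1)\to(0,\infty)$ such that, for all $0<\beta<\lambda$,
\[
\lim_{t\to\infty}\ \sup_{z\ge\beta t/\ell}(G-\lambda n)(z,t)=E(\lambda):=\int_0^1\Big(1-\frac\lambda{m(\xi)}\Big)_+\md\xi .
\]
\end{lemma}

\begin{proof}
Denote the supremum by $E_\beta(\lambda,t)$. It equals $\cE(2\lambda/\ell^2,\beta t/\ell,t)+o(1)$. Apply Proposition \ref{p:barrier} with $Y_0=\beta t_0/\ell(t_0)$ and $\Lambda_0=2\lambda/\ell(t_0)^2$. Then $\lambda_\infty\to\lambda$ as $t_0\to\infty$. Since $\Lambda P\le1$ at a maximiser, replacing $\Lambda(t)$ by $2\lambda/\ell^2$ in \eqref{e:barrier} costs at most $|\lambda/\lambda_\infty-1|+o(1)$. Hence $\liminf E_{\beta'}(\lambda,t)\ge\limsup E_\beta(\lambda,t)$ for all $\beta,\beta'\in(0,\lambda)$. So the limit $E(\lambda)\in[0,1]$ exists and is independent of $\beta$. It is convex and non-increasing, and it vanishes for $\lambda>p\theta$ by Theorem \ref{t:limit}.

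Next take $Y_0=\ve\sqrt{t_0}$ and $\Lambda_0=\ve/\sqrt{t_0}$, with $\ve$ small and $t_0$ large. Lemma \ref{l:apriori} gives $\cE(\Lambda_0,Y_0,t_0)\ge1-C\ve$, and Proposition \ref{p:barrier} gives $E(\lambda_\infty)\ge1-C'\ve$. Thus $E(0+)=1$.

The function $\sigma\mapsto\sigma E(1/\sigma)$ is therefore convex, vanishes near $0$ and has slope $1$ at infinity. Its derivative is the distribution function of a probability measure on $[1/(p\theta),\infty)$. We let $1/m$ be the quantile function of this measure.
\end{proof}

Call $\lambda$ \emph{regular} if $E(\lambda)>0$ and $\{m=\lambda\}$ is a null set. For such $\lambda$ put $G_\lambda=|\{m>\lambda\}|$ and $n_\lambda=\int_0^{G_\lambda}m^{-1}\md\xi=-E'(\lambda)$. Note that $G_\lambda\to1$ as $\lambda\to0$. Applying Lemma \ref{l:E} to nearby values on both sides of $\lambda$, we obtain:
\begin{enumerate}[label=(S)]
\item For all $c,\ve>0$ there is $\ve'>0$ such that, for large $t$, every point $z\ge ct/\ell$ with $G-\lambda n\ge E(\lambda)-\ve'$ satisfies $|G-G_\lambda|+|n-n_\lambda|\le\ve$.
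\end{enumerate}
In particular there are points
\begin{equation}\label{e:xlam}
x_\lambda(t)\ge(\lambda-o(1))t/\ell\qquad\text{with}\qquad G(x_\lambda,t)\to G_\lambda,\quad n(x_\lambda,t)\to n_\lambda .
\end{equation}

\begin{lemma}\label{l:facts}
As $t\to\infty$ the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $m(\xi)\le\liminf\chi(\xi,t)\le\limsup\chi(\xi,t)\le p\theta$ at each continuity point of $m$.
\item $P+w^2\le C\ell^2$ on $(0,\xi]$ for each $\xi<1$, and $w\le(1+o(1))\ell$ locally uniformly on $(0,1)$.
\item $w/\ell\to1$ in measure on $(0,1)$, and $\lim_{\ve\to0}\limsup_{t\to\infty}|\{\xi:J\le\ve\}|=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{e:xlam} and Theorem \ref{t:limit}. Hence $I(X)=(1+o(1))\ell$ locally uniformly in $\xi$. By \eqref{e:wq} and \eqref{e:xlam}, $w/\ell$ is bounded in $H^1(x_\lambda,\infty)$, and so it is uniformly bounded and uniformly H\"older continuous there. Since $f=e^{w-I}$ has mass one, (ii) follows.

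On the set $\{z\ge x_\lambda:f\ge\eta\}$ we have $w\ge c\ell$. By the $H^1$ bound, this set is covered by a bounded number of unit intervals. The rest of $[x_\lambda,\infty)$ carries mass $o(1)$. Within a unit interval the set $\{f\le1/\ell\}$ carries mass at most $1/\ell$, and each of the sets $\{L\le\ve\}$ and $\{R\le\ve\}$ carries mass at most $e\ve$. Since $G_\lambda$ can be taken close to one, this gives (iii).
\end{proof}

The lower bound in (i) is attained along a sequence of times.

\begin{lemma}\label{l:seq}
There are times $t_k\to\infty$ with $\chi(\cdot,t_k)\to m$ almost everywhere.
\end{lemma}

\begin{proof}
Fix a regular $\lambda$ and let $\psi=\min(1/\chi,2/\lambda)$. Suppose that $\int_0^{G_\lambda}\psi\md\xi\le n_\lambda-\ve$ for some $\ve>0$ and all large $t$. For $0<\nu\le\frac12$ and large $T$, apply Lemma \ref{l:path} on $[T,T^{1+\nu}]$ with $\Lambda=2\lambda/\ell^2$, $\Lambda_*=\Lambda(T^{1+\nu})$, $Y=\frac23\lambda T/\ell(T)$ and $x'=x_\lambda(T)$. Here $b\sim\ell(T)$, so \eqref{e:path1} gives $x(t)\ge\frac12\lambda t/\ell$. By \eqref{e:path2}, along the path
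\[
G-\lambda n\ge E(\lambda)+\int_T^t\Big(n-\int_0^G\psi\md\xi\Big)\frac{2\lambda\md s}{s\log s}-o(1)\qquad\text{as }T\to\infty .
\]
The right-hand side is at least $E(\lambda)-4\nu-o(1)$. If $\nu$ is small, (S) shows that the bracket is at least $\ve/2$. At the final time we then get $G-\lambda n\ge E(\lambda)+\lambda\ve\log(1+\nu)-o(1)$, contrary to Lemma \ref{l:E}.

So $\limsup\int_0^{G_\lambda}(\psi-1/m)\md\xi\ge0$. On the other hand $(\psi-1/m)_+\to0$ in $L^1$ by Lemma \ref{l:facts}(i). Hence $\psi\to1/m$ in $L^1(0,G_\lambda)$ along a sequence. We conclude by a diagonal argument as $\lambda\to0$.
\end{proof}

Next we show that the speed of a typical quantile is $1/\ell$ times the mass near it.

\begin{lemma}\label{l:speed}
As $T\to\infty$, $\ell v-u\to0$ in measure with respect to the normalised Lebesgue measure on $(0,1)\times[T/2,T]$.
\end{lemma}

\begin{proof}
We may replace $\ell$ by the constant $\ell(T)$. Let a dot denote the time derivative at fixed $\xi$. By \eqref{e:flux} and \eqref{e:Pt},
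\[
\dot L=J_+-vL,\quad\dot R=vR-J_-,\quad\dot w=L-R+v(w-2q),\quad\dot P=wL-\frac Jv-vq^2+\Sigma .
\]
Fix $\ve\in(0,1)$ and put $u_\ve=u+\ve$, $h=L/u_\ve$ and $\mathcal M=P+\frac12h(\ell^2-w^2)$. Then
\begin{align*}
\dot{\mathcal M}&=w\frac{L(2R+\ve)}{u_\ve}-\frac Jv-v(q-hw)^2-vw^2\frac{L(R+\ve)}{u_\ve^2}+\frac{\ell^2-w^2}2\,\dot h+\Sigma,\\
\dot h&=\frac{(R+\ve)J_++LJ_-}{u_\ve^2}-v\frac{L(2R+\ve)}{u_\ve^2}.
\end{align*}
After inserting $\dot h$, the terms with a factor $v$ add up to at most $-v\ell^2J/u_\ve^2$. Also $0\le J_\pm\le\bar J$. For $\xi$ in a compact interval $\Xi\subset(0,1)$, Lemma \ref{l:facts}(ii) therefore gives
\[
\dot{\mathcal M}\le-\frac Jv\Big(1-\frac{\ell v}{u_\ve}\Big)^2+(\ve+o(1))\ell+\frac{\bar J}{2\ve}(\ell^2-w^2)_+ ,\qquad|\mathcal M|\le C\ell^2 .
\]
The integral of the last term over $\Xi\times[T/2,T]$ is $o(\ell T)$, by Lemmas \ref{l:facts}(iii) and \ref{l:apriori}. Hence
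\[
\frac2T\int_{T/2}^T\int_\Xi\frac J{u_\ve^2}\,\frac{(\ell v-u_\ve)^2}{\ell v}\md\xi\md t\le\ve+o(1).
\]
Here $u_\ve\le2$, and $J$ is bounded below outside a set of small measure by Lemma \ref{l:facts}(iii). Since $\ve$ and $\Xi$ are arbitrary, the claim follows.
\end{proof}

\begin{prop}\label{p:quant}
There is a finite or infinite sequence $m_1\ge m_2\ge\dots>0$ with sum $1$ and partial sums $M_j$, $M_0=0$, such that $m=m_j$ on $(M_{j-1},M_j)$. Moreover there are times $s_k\to\infty$ such that $|X(\xi,s_k)-X(\xi',s_k)|$ tends to $0$ if $\xi,\xi'$ lie in the same interval $(M_{j-1},M_j)$, and to $\infty$ if they lie in different ones.
\end{prop}

\begin{proof}
Let $\langle\cdot\rangle$ denote the time average over $[t_k/2,t_k]$, and let $\ell=\ell(t_k)$. By Lemmas \ref{l:seq} and \ref{l:facts}(i),
\[
\langle\ell v\rangle=\frac{2\ell}{t_k}\big(X(\xi,t_k)-X(\xi,t_k/2)\big)\le m(\xi)+o(1)\qquad\text{for almost every }\xi .
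\]
Since $0<u\le1$, Lemma \ref{l:speed} implies $(\langle u\rangle-m)_+\to0$ in $L^1(0,1)$. Let $\lambda$ be regular and $\xi_0<G_\lambda$. We expand the square below and use \eqref{e:hardy} at $x_\lambda$, together with Lemma \ref{l:facts}:
\[
\Big\langle\int_0^{\xi_0}\frac1u\Big(\frac w\ell-\frac um\Big)^2\md\xi\Big\rangle\le n_\lambda-\int_0^{\xi_0}\frac{\mathrm d\xi}m+o(1).
\]
Letting $\xi_0\to G_\lambda$ and then $\lambda\to0$, we see that $u\to m$ in measure. Also $\langle\bar J\rangle\to0$ by Lemma \ref{l:apriori}. Passing to a subsequence, we can thus choose $s_k\in[t_k/2,t_k]$ such that $d_k(\xi,\xi')=|X(\xi,s_k)-X(\xi',s_k)|$ satisfies, almost everywhere,
\[
d_ke^{-d_k}\to0\qquad\text{and}\qquad u(\xi,s_k)=\int_0^1e^{-d_k(\xi,\xi')}\md\xi'\to m(\xi).
\]
By Fubini's theorem there is a countable dense set $\mathcal D\subset(0,1)$ on which both limits hold for all pairs and all points. Along a further subsequence, $d_k$ tends to $0$ or to $\infty$ for each pair in $\mathcal D$.

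The relation $d_k\to0$ is an equivalence relation on $\mathcal D$. Since $X$ is monotone in $\xi$, its classes are the traces of intervals, and $u(\xi,s_k)$ tends to the length of the interval of $\xi$. This length therefore equals $m(\xi)$. As $m$ is positive and non-increasing, the intervals can accumulate only at $\xi=1$. We number them from left to right.
\end{proof}

Consequently $E(\lambda)=\sum_j(m_j-\lambda)_+$. For regular $\lambda$, the number $K=n_\lambda$ is an integer and $G_\lambda=M_K$. We call the agents with rank in $(M_{j-1},M_j)$ the $j$-th \emph{club} and define its position as its median,
\[
z_j(t)=X(M_j-m_j/2,t).
\]

\subsection{Separation of the clubs}

We now pass from the times $s_k$ to all times.

\begin{lemma}\label{l:sep}
Let $\lambda$ be regular and $K=n_\lambda$. As $t\to\infty$,
\begin{equation}\label{e:peak}
\sup_{z\ge x_\lambda(t)}\Big|\frac{w(z,t)}\ell-\sum_{j\le K}e^{-|z-z_j(t)|}\Big|\to0 .
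\end{equation}
Moreover, for $j<K$ and every fixed $y>0$,
\begin{equation}\label{e:conc}
z_j-z_{j+1}\to\infty,\qquad G(z_j+y,t)\to M_{j-1},\qquad G(z_j-y,t)\to M_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C_j(t)$ be the interval between the lower and the upper quartile of club $j$. Let $d(t)$ be the least distance between $\mathcal C_1,\dots,\mathcal C_K$, with $d=\infty$ if $K=1$. Then $d(s_k)\to\infty$. Fix $d_1\ge1$ with $2e^{-d_1}<(p-1)/(4p)$. Let $d_0$ be much larger than $d_1$, and put $\ve_0=e^{-d_0/2}$. The constants below do not depend on $d_0$.

\emph{Step 1: the shape of $w$ at large times with $d(t)\ge d_0$.} By Lemma \ref{l:facts}(iii) there are points $y_j\in\mathcal C_j$ with $w(y_j)=(1+o(1))\ell$. Let $e_j(z)=e^{y_j-z}\mathbf 1_{z>y_j}$. By \eqref{e:wq},
\begin{equation}\label{e:CS}
\int_{x_\lambda}^\infty\Big(\frac q\ell-\sum_{j\le K}e_j\Big)^2\md z=\frac{n(x_\lambda)}2-\sum_{j\le K}\frac{w(y_j)}\ell+\frac K2+\sum_{i<j\le K}e^{-|y_i-y_j|}\le C\ve_0^2 .
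\end{equation}
Using \eqref{e:wq} again, $|w/\ell-\sum_je^{-|z-y_j|}|\le C\ve_0$ on $[x_\lambda,\infty)$. By Lemma \ref{l:facts}(iii), all but $o(1)$ of the mass in $[x_\lambda,\infty)$ then lies within $C\ve_0$ of the points $y_j$. The two parts into which $z_j$ divides $\mathcal C_j$ have mass $m_j/4$ each and are far from the other $y_i$. So $|z_j-y_j|\le C\ve_0$, and the supremum in \eqref{e:peak} is at most $C\ve_0$.

For $j<K$, it follows that $f\le\eta$ and $n\le j+C\ve_0$ at the point $z_j-d_1$. Since $E(m_j)=M_j-jm_j$, Lemma \ref{l:E} gives
\begin{equation}\label{e:Gup}
G(z_j-d_1,t)\le M_j+C\ve_0 .
\end{equation}

\emph{Step 2: the clubs keep their mass.} Let $k$ be large, and suppose that $d\ge d_0$ on $[s_k,s']$. For $j<K$ we have $\frac{\mathrm d}{\mathrm dt}G(z_j-d_1,t)\ge J-\eta\dot z_j$ there, with $J$ and $\eta$ evaluated at $z_j-d_1$. The function $\eta$ is integrable, and $G(z_j-d_1,s_k)\to M_j$. Hence, on $[s_k,s']$ and as $k\to\infty$,
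\begin{equation}\label{e:Glow}
G(z_j-d_1,t)\ge M_j-o(1),\qquad\int_{s_k}^{s'}J(z_j-d_1,t)\md t\le1+o(1).
\end{equation}
Together with Step 1 and $G(x_\lambda,t)\to M_K$, this shows for all $j\le K$ that the ranks in $(M_{j-1}+C\ve_0,M_j-C\ve_0)$ lie within $C\ve_0$ of $z_j$. In particular $\mathcal C_j\subset[z_j-1,z_j+1]$.

\emph{Step 3: the clubs do not approach each other.} Suppose in addition that $d(s')=d_0$. Then $z_j-z_{j+1}\le d_0+2$ at time $s'$ for some $j<K$. Fix $\Theta>0$. Since $|w_t|\le1$, Step 1 shows that for large $k$ each $z_i$, $i\le K$, moves by less than $1$ on any subinterval of $[s_k,s']$ of length at most $\Theta$. As $d(s_k)\to\infty$, we get $s'-s_k>\Theta$. On $[s'-\Theta,s']$ we have $z_j-z_{j+1}\le d_0+4$, and so $J(z_j-d_1,t)\ge ce^{-d_0}$. For $\Theta>2e^{d_0}/c$ this contradicts \eqref{e:Glow}.

Thus $d>d_0$ on $[s_k,\infty)$ for large $k$, and Steps 1 and 2 apply at all large times. Since $d_0$ is arbitrary, the lemma follows.
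\end{proof}

\begin{lemma}\label{l:inf}
There are infinitely many clubs.
\end{lemma}

\begin{proof}
Suppose that there are exactly $K$. Fix $0<\beta<m_K/2$ and $0<\ve<m_K$, and let $\xi=1-\ve$. By \eqref{e:xlam} with $\lambda<m_K$, we have $n(X(\xi,t),t)\le K+o(1)$. By Lemma \ref{l:facts}(i) there is $c\in(0,1)$, independent of $\ve$, with the following property. For large $T$, the interval $Z=[X(\xi,c^2T),X(\xi,cT)]$ lies to the left of $\beta T/\ell$ and has length at least $cm_KT/(2\ell)$.

For $y\in Z$ define $t_y$ by $X(\xi,t_y)=y$. Then
\[
\int_Z\int_{t_y}^TL(y,t)\md t\md y\le\int_0^T\int_0^{X(\xi,t)}L\md y\md t\le\ve T .
\]
So $\int_{t_y}^TL\md t\le C\ve\ell$ for some $y\in Z$. Since $w_t\le L$, we have $w(y,t)\le C\ell$ on $[t_y,T]$. Also $\Sigma(y,t)\le C\ell/T$. Now \eqref{e:Pt} gives $n(y,T)\le K+C\ve+o(1)$. As $\ve$ is arbitrary, $n(\beta t/\ell,t)\le K+o(1)$.

Therefore \eqref{e:CS} and \eqref{e:peak} remain true with $\beta t/\ell$ in place of $x_\lambda$. Let $y(t)=2\beta t/\ell$. Within distance $\sqrt t$ of $y(t)$ we get $w=o(\ell)$, that is, $f=t^{-p+o(1)}$. Thus $J(y(t),t)\le t^{-2p+o(1)}$, and
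\[
\frac{\mathrm d}{\mathrm dt}\big(1-G(y(t),t)\big)=f\dot y-J>0\qquad\text{for large }t .
\]
But $1-G(y(t),t)$ is positive and tends to $0$ by Lemma \ref{l:facts}(i), a contradiction.
\end{proof}

\subsection{Speed and shape of the clubs}

Let $Q(x)=1/(4\cosh^2(x/2))$ be the logistic density. We can now prove the main result.

\begin{theorem}\label{t:main}
Let $f_I$ satisfy Assumption \ref{a:fI}, and let $f$ solve \eqref{BoE} with $\alpha\equiv1$ and $k(z,y)=e^{-|z-y|}$. There are an infinite sequence $m_1\ge m_2\ge\dots>0$ with $\sum_jm_j=1$ and increasing $C^1$ functions $z_j(t)$ such that, with $\ell=p\log t$,
\[
\lim_{t\to\infty}\Big\|f(\cdot,t)-\sum_{j=1}^\infty m_j\,\ell\,Q\big(\ell(\cdot-z_j(t))\big)\Big\|_{L^1(\R_+)}=0 ,
\]
and for every $j$,
\[
z_j(t)-z_{j+1}(t)\to\infty,\qquad z_j(t)\sim\frac{m_j\,t}{p\log t}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{l:inf} we may take $K$ arbitrarily large in Lemma \ref{l:sep}. So \eqref{e:conc} holds for every $j$, and
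\begin{equation}\label{e:peakj}
\frac w\ell-\sum_{i\le j}e^{-|z-z_i|}\to0\qquad\text{uniformly on }[z_j-2,\infty).
\end{equation}

\emph{Step 1: speed.} Let $y=z_j(t)+2$ and $s\in[t,t+\ell]$. As long as $z_j(s)\le y-\frac12$, \eqref{e:conc} and \eqref{e:peakj} give
\[
w_t(y,s)=m_je^{z_j(s)-y}+o(1)=m_jw(y,s)/\ell+o(1).
\]
Integrating and using \eqref{e:peakj} again, we obtain
\begin{equation}\label{e:vel}
z_j(s)-z_j(t)=m_j(s-t)/\ell+o(1).
\end{equation}
Since $m_j\le1$, the restriction $z_j(s)\le y-\frac12$ holds on the whole interval. By iteration, \eqref{e:vel} holds whenever $s-t=O(\ell)$, and summation gives $z_j\sim m_jt/\ell$.

\emph{Step 2: between passages of clubs.} Fix $c,\ve>0$ and let $ct\le t_1\le t$. Suppose that during $[t_1,t]$ a point $z$ stays to the right of $z_j$ and at distance at least $\ve$ from $z_1,\dots,z_j$. By \eqref{e:peakj}, $f(z,s)\le t^{-c'}$ throughout, for some $c'>0$. Moreover $f(z,s)\le t^{-(p+1)/2}$ unless $z$ is within $d_1$ of some $z_i$, with $d_1$ as in Lemma \ref{l:sep}. By \eqref{e:vel} this exception lasts for a time $O(\ell)$. Hence
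\begin{equation}\label{e:nodep}
N(z,t)-N(z,t_1)=o(1).
\end{equation}

We shall prove by induction on $j$ that $y\mapsto N(z_j(t)+y,t)/\ell$ is asymptotically equicontinuous on compact subsets of $(0,\infty)$. Call this statement $(\mathrm H_j)$. We have $w_z=2N-(A+B)$ and $(A+B)_z=-w=O(\ell)$ in this region. So $(\mathrm H_j)$ and \eqref{e:peakj} imply
\begin{equation}\label{e:slope}
w_z(z_j+y,t)/\ell\to-e^{-y}\qquad\text{locally uniformly in }y>0 .
\end{equation}
For small $c$, Theorem \ref{t:limit} gives $N(z,ct)=o(1)$ when $z\ge z_1(t)$. Together with \eqref{e:nodep} this proves $(\mathrm H_1)$.

\emph{Step 3: the profile.} Assume $(\mathrm H_j)$. Let $t_-=t-\ell/m_j$. For $s\in[t_-,t]$ put $\zeta=m_j(s-t)/\ell\in[-1,0]$, so that $z_j(s)=z_j(t)+\zeta+o(1)$. For $|y|\le\frac12$ and $z=z_j(t)+y$, let $\Delta(y,s)=N(z,s)-N(z,t_-)$. By \eqref{e:conc},
\begin{equation}\label{e:weak}
u(z,s)=m_je^{-|y-\zeta|}+o(1),\qquad\Delta(\cdot,t)/\ell\rightharpoonup\mathbf 1_{y<0}\quad\text{as measures on }(-\tfrac12,\tfrac12).
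\end{equation}
We integrate $w_{zt}=2f-u$ from $t_-$ to $s$ and use \eqref{e:slope} at time $t_-$. This gives, uniformly,
\begin{equation}\label{e:logf}
\pa_z\log f=2\Delta-\ell\,(g+o(1)),\qquad g=e^{-1-y}+\int_{-1}^\zeta e^{-|y-\zeta'|}\md\zeta',\qquad|g-1|\le|y-\zeta| .
\end{equation}
Multiply by $f=\pa_s\Delta$ and integrate over $[t_-,t]$. For each $\ve>0$, $f$ is bounded by a negative power of $t$ at the times when $|y-\zeta|\ge\ve$, by \eqref{e:peakj}. Therefore $\Delta_y=\Delta^2-(1+o(1))\ell\Delta+o(1)$ at $s=t$. The non-negative function $\phi(x)=\Delta(x/\ell,t)/\ell$ thus solves the Riccati equation
\[
\phi'=\phi^2-(1+o(1))\phi+o(1),\qquad|x|\le\ell/2 .
\]
A value $\phi\ge1+\ve$ would lead to blow-up within a bounded distance to the right. So $\phi\le1+o(1)$ for $x\le\ell/4$. Once $\phi\le1-\ve$, it stays so, and within a bounded distance it falls below any fixed positive level and remains there. Comparing with \eqref{e:weak}, we conclude that
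\begin{equation}\label{e:behind}
\Delta(y,t)/\ell\to1\qquad\text{uniformly for }-\tfrac12\le y\le-\tfrac14,
\end{equation}
and that there is $x_*=o(\ell)$ with $\phi(x_*)=\frac12$. The same properties and continuous dependence for the Riccati equation give $\phi(x_*+x)-1/(1+e^x)\to0$, uniformly for $|x|\le\ell/5$.

Let $z_*=z_j+x_*/\ell$. Since $Q'/Q=2/(1+e^x)-1$, equation \eqref{e:logf} at $s=t$ shows that $f(z_*+x/\ell,t)/f(z_*,t)$ converges to $4Q(x)$. It also shows that this ratio is bounded by $Ce^{-|x|/2}$ for $|x|\le\ell/5$. By \eqref{e:conc} the mass of this region tends to $m_j$, so $4f(z_*,t)/\ell\to m_j$. Asymptotically half of this mass lies on each side of $z_j$, so $x_*\to0$. We have shown that
\begin{equation}\label{e:loc}
\int_{|z-z_j|\le1/6}\big|f(z,t)-m_j\ell\,Q(\ell(z-z_j))\big|\md z\to0 .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{e:behind} and $(\mathrm H_j)$ at time $t_-$, the function $N(z_j(t)+y,t)/\ell$ is asymptotically equicontinuous for $y\in[-\frac12,-\frac14]$. Let $z=z_{j+1}(t)+y$, with $y$ in a compact subset of $(0,\infty)$, and let $t_1$ be the time at which $z_j=z+\frac38$. By Step 1 and \eqref{e:conc}, $ct\le t_1<t$. So \eqref{e:nodep}, with $j+1$ in place of $j$, holds for all points within $\min(y/2,\frac18)$ of $z$. This carries the equicontinuity from time $t_1$ to time $t$ and proves $(\mathrm H_{j+1})$.

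Hence \eqref{e:loc} holds for every $j$. The clubs separate and $\sum_jm_j=1=\int f\md z$, so the convergence in $L^1(\R_+)$ follows.
\end{proof}

\section{Production and the local model}\label{s:cons}

For a constant learning rate and linear utility, the overall production of the economy is $\int zf\md z$.

\begin{cor}\label{c:gdp}
In the setting of Theorem \ref{t:main}, the distribution of $pz\log t/t$ under $f(\cdot,t)$ converges weakly to $\sum_jm_j\delta_{m_j}$. If $\theta<1$, then
\[
\int_0^\infty zf(z,t)\md z\sim\Big(\sum_{j=1}^\infty m_j^2\Big)\frac t{p\log t}.
\]
\end{cor}

\begin{proof}
The first claim is immediate from Theorem \ref{t:main}. If $\theta<1$, then $zf_I$ is integrable. By Theorem \ref{t:limit}, the levels $z\ge(\theta+1)t/\log t$ then contribute $o(1)$ to the integral.
\end{proof}

In the scaling of \cite[Section 4]{BKW}, the kernel is $\ve^{-1}e^{-|z-y|/\ve}$ and a constant learning rate becomes $\ve^{-1}$. The formal limit of \eqref{BoE} as $\ve\to0$ is the Burgers equation $f_t+(f^2)_z=0$. Its non-negative entropy solution with datum $\delta_0$ equals $z/(2t)$ on $(0,2\sqrt t)$ and vanishes elsewhere.

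\begin{cor}\label{c:burgers}
Let $f^\ve$ solve \eqref{BoE} in this scaling, with datum $\ve^{-1}f_I(z/\ve)$. These data converge weakly to $\delta_0$, but $f^\ve(\cdot,t)\to0$ in $L^1(0,Z)$ for all $t,Z>0$.
\end{cor}

\begin{proof}
We have $f^\ve(z,t)=\ve^{-1}f(z/\ve,t/\ve^2)$ with $f$ as in Theorem \ref{t:main}. By Lemma \ref{l:facts}(i), each quantile of $f^\ve(\cdot,t)$ is at least $c/(\ve\log(1/\ve))$ for small $\ve$, and so tends to infinity.
\end{proof}

Corollary \ref{c:burgers} makes no statement about fixed smooth data before a shock forms. We also leave three questions open. We have not determined how the masses $m_j$ depend on $f_I$. We have not shown that they are pairwise distinct, although they take infinitely many values. Finally, when agents choose their learning effort, we have proved only the upper bound of Theorem \ref{t:limit}, and we do not know whether clubs form.

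\end{document}
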